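# Lower bounds for scheduling equal-length jobs with release times on parallel batch machines with non-identical capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**: We study equal-length jobs with release times on parallel batch machines of equal speed, without processing set restrictions, when the number of machines is part of the input. For equal capacities, we minimize total completion time in polynomial time. For any two fixed capacities $a<b$, we prove that minimizing total completion time or maximum lateness is strongly NP-hard, even if one machine has capacity $a$ and all others have capacity $b$. If both capacities may occur any number of times, it is strongly NP-complete to decide whether every job can start at its release time. For arbitrary capacities, we give an efficient polynomial time approximation scheme for total flow time. Unless P = NP, no such scheme is fully polynomial, and maximum flow time cannot be approximated with a ratio below 3/2.

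## 1. Introduction

An instance of our problem consists of jobs $1,2,\ldots,n$ and parallel batch machines $M_1,M_2,\ldots,M_m$, where $m$ is part of the input. All jobs have the same *length* $p$. Job $j$ has a *release time* $r_j\ge 0$ and possibly a *due date* $d_j$. Machine $M_i$ has a *capacity* $K_i\le n$. A *batch* on $M_i$ is a set of at most $K_i$ jobs. It can start once all its jobs are released, and it occupies the machine for $p$ time units without interruption. All data are integers.

Let $C_j$ be the completion time of job $j$. Its *flow time* is $F_j=C_j-r_j$, its *waiting time* is $F_j-p$, its *lateness* is $L_j=C_j-d_j$, and its *tardiness* is $T_j=\max\{L_j,0\}$. Put $U_j=1$ if $T_j>0$ and $U_j=0$ otherwise. Total completion time, total flow time and total waiting time differ by constants, so they have the same optimal schedules. In the notation of [2], the problem with objective $\gamma$ is $P\,|\,r_j,p_j=p,p\text{-batch},K_i\,|\,\gamma$.

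Li [1] studied a more general model, in which machines also have speeds and each job is restricted to a *processing set* of machines. For equal release times, he minimized $\sum f_j(T_j)$ and $\max f_j(T_j)$ in polynomial time, for arbitrary non-decreasing functions $f_j$. For unequal release times he minimized makespan, and he asked for extensions to other objectives. Non-identical capacities cause no difficulty in his algorithms: a batch on $M_i$ simply becomes $K_i$ vertices of a bipartite graph.

We show that non-identical capacities alone rule out such extensions for the standard objectives, unless P = NP. Fix any positive integers $a<b$, and let one machine have capacity $a$ and all others capacity $b$. Then $\sum C_j$, $\sum T_j$, $\sum U_j$ and $T_{\max}$ are all strongly NP-hard to minimize. These are the unit-weight versions of all the objectives named in [1] other than makespan. Our instances have equal speeds and no processing set restrictions, so the lower bounds apply to every class of processing sets discussed in [1].

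We also give two algorithms, both for equal speeds and no processing set restrictions, which show that the lower bound for $\sum C_j$ is tight. The problem is polynomial when no machine is different. For arbitrary capacities, total flow time can be approximated within $1+\varepsilon$.

Section 2 discusses earlier work. Section 3 gives the exact algorithm for equal capacities. Section 4 proves the lower bounds for two capacities. Section 5 treats arbitrary capacities. It gives the approximation scheme, with running time $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}n^3+O(m\log m)$, and a lower bound of 3/2 on the approximation ratio for maximum flow time. Section 6 lists open questions.

## 2. Literature Review

For equal capacities, the known results on equal-length jobs with release times are mostly positive. Baptiste [3] gave polynomial algorithms on a single batch machine for total weighted completion time, weighted number of tardy jobs, total tardiness and maximum tardiness. For any number of identical batch machines, Condotta, Knust and Shakhlevich [4] decided in $O(n^3\log n)$ time whether all due dates can be met, and minimized $L_{\max}$ in $O(n^3\log^2 n)$ time. Koehler and Khuller [5] minimized the number of batches and the makespan simultaneously, subject to deadlines. We have not found an earlier polynomial algorithm for $\sum C_j$ on an arbitrary number of identical batch machines. For unit capacities, one is due to Simons [6]. The cumulative variables of Section 3 follow the treatment of that case by Dürr and Hurand [7].

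For non-identical capacities, work on equal-length jobs has concentrated on makespan. Besides [1], Wang and Leung [8], Xin, Khan and Li [9], and Li et al. [10] considered jobs with sizes. The hardness in those papers comes from packing the sizes into batches. Our jobs all have unit size.

Several lower bounds are known for unit capacities. Deciding whether all jobs can start at their release times is a coloring problem on a unit interval graph. It is NP-complete with arbitrary processing sets by a result of Marx [11], and with inclusive processing sets by a result of Bonomo, Faenza and Oriolo [12]. Heeger and Molter [13] proved that $P\,|\,r_j,p_j=p\,|\sum U_j$ is NP-hard, although it is easy there to decide whether the optimum is zero.

The technique of [13] is the closest to ours. It stores a choice in the start times of a machine modulo $p$, and repeats the construction until some copy sees no change of these choices. We use the same encoding throughout Section 4, and the repetition argument for Theorems 3 and 4. Theorem 3 is a direct adaptation of their reduction. Theorems 2 and 4 need different constructions, because their jobs differ only in release time. In Section 5 we round cumulative sums along a cyclic order, a device familiar from cyclic staffing [14].

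## 3. Equal capacities

This section solves $P\,|\,r_j,p_j=p,p\text{-batch},K_i=B\,|\sum C_j$. We begin with two standard facts that hold for arbitrary capacities.

First, moving each batch as early as its jobs and its predecessor permit increases no completion time. Hence every objective in this paper has an optimal schedule with all start times in
$$\Lambda=\{r_j+\ell p:\ 1\le j\le n,\ 0\le \ell<n\}.$$
In particular, start times may be assumed to be integers, and the decision problems in Theorems 3 and 4 belong to NP.

Second, the start times determine the best assignment of jobs. A *plan* gives each machine a set of non-negative batch start times, at least $p$ apart. *Greedy filling* takes these batches in time order and puts into each as many released, unassigned jobs as possible, earliest released first. Empty batches are then discarded. Let $R(t)$ be the number of jobs released by time $t$, and let $S(t)$ be the total capacity of the batches of the plan that start by time $t$.

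**Lemma 1.** *The number of jobs that greedy filling starts by time $t$ is*
$$D(t)=\min_{s\le t}\{R(s)+S(t)-S(s)\}.$$
*No other filling of the plan starts more jobs by time $t$.*

*Proof.* Any filling starts at most $R(s)$ jobs by time $s$ and at most $S(t)-S(s)$ jobs in $(s,t]$. Greedy filling attains both bounds when $s$ is the last time, up to $t$, at which it leaves a batch non-full. If there is no such time, take $s=-1$. □

Now let all capacities equal $B$. Write $\Lambda=\{t_1<\cdots<t_N\}$ and $t_0=-1$. Let $x_g$ be the number of batches started by time $t_g$, and let $y_g$ be the number of unused places in these batches. Consider integers $0\le x_g\le n$ and $0\le y_g\le nB$, with $x_0=y_0=0$, and the program

$$
\begin{aligned}
\text{minimize}\quad &\sum_{g=1}^{N-1}(t_{g+1}-t_g)\,\bigl(R(t_g)-Bx_g+y_g\bigr)\\
\text{subject to}\quad &x_{g-1}\le x_g,\quad y_{g-1}\le y_g,\quad Bx_g-y_g\le R(t_g) &&(1\le g\le N),\\
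&x_g-x_{f-1}\le m &&(1\le f\le g\le N,\ t_g-t_f<p),\\
&Bx_N-y_N\ge n.
\end{aligned}
$$

An optimal schedule with start times in $\Lambda$ gives a feasible solution whose value is its total waiting time.

Conversely, given a feasible solution, start $x_g-x_{g-1}$ batches at time $t_g$ and assign the batches to the machines cyclically. The start times of any $m+1$ batches span at least $p$, so this is a plan. For $0\le f\le g$ we have
$$R(t_f)+B(x_g-x_f)\ge Bx_g-y_f\ge Bx_g-y_g .$$
Lemma 1 therefore gives $D(t_g)\ge Bx_g-y_g$. Thus greedy filling schedules all jobs, and its total waiting time is at most the value of the solution.

Every constraint has the form $\alpha z-\beta z'\le\delta$, with two variables $z,z'$ and $\alpha,\beta\ge0$. Hochbaum and Naor [15] showed that a linear function can be minimized over the integer solutions of such a system by a minimum cut computation. The running time is polynomial in the size of the system and in the ranges of the variables. Here $N\le n^2$ and all ranges are at most $n^2$. This proves:

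**Theorem 1.** *The problem $P\,|\,r_j,p_j=p,p\text{-batch},K_i=B\,|\sum C_j$ can be solved in polynomial time, with $m$ and $B$ part of the input.*

## 4. Two capacities

Throughout this section, $a<b$ are fixed positive integers. Machines of capacity $a$ are *small*, and machines of capacity $b$ are *large*. We reduce from Vertex Cover and Independent Set [16]. The input is a graph $G$ with $\nu$ vertices and $\mu\ge1$ edges, and an integer $k$ with $1\le k\le\nu$.

For $t=0,1,\ldots$, call the interval $[tp,(t+1)p)$ *round* $t$. The time $tp+\theta$ in this round has *offset* $\theta$. A machine *works* in a round if it starts a non-empty batch there.

**Lemma 2.** *A machine starts at most one batch per round. If it works in two consecutive rounds, its offset does not decrease. If more than $\sum_{i'}K_{i'}-K_i$ jobs start in a round, then $M_i$ works in that round.*

*Proof.* The first two claims hold because start times on a machine are at least $p$ apart. The third follows from the first by adding up the capacities of the other machines. □

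First, we consider total completion time with a single small machine. Name the vertices of $G$ as $2,5,8,\ldots,3\nu-1$. Take $N=3\nu$ large machines and one small machine, and put
$$H=2kb\mu+a\mu+1,\qquad Y=kb(2\mu+H),\qquad Z=Y+a\mu+2,$$
$$W=2a\mu Z+Y,\qquad p=(N+1)Z+W.$$

An *ordinary round* releases $b$ jobs at each offset $iZ$, $i=1,\ldots,N$. The *test round* of an edge $uv$ is obtained from an ordinary round by making two changes for each $w\in\{u,v\}$:

- Move $a$ jobs from offset $(w+1)Z$ to offset $(w-1)Z$. These are the *early jobs* of $w$.
- Move one job from offset $wZ$ to offset $wZ+1$. This is the *late job* of $w$.

For each edge in turn, the instance has an ordinary round followed by the test round of that edge. After these $2\mu$ rounds come $H$ further ordinary rounds, called *final*.

The idea is that the small machine can serve the early jobs of only one endpoint. At that endpoint, a large machine must then pause for one time unit to collect the late job, and it never recovers this unit.

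**Lemma 3.** *If $G$ has a vertex cover $X$ with $|X|\le k$, then some schedule has total waiting time at most $W$.*

*Proof.* In every round, start large machine $i$ at offset $iZ+1$ if $i\in X$, and at offset $iZ$ otherwise. The jobs of an ordinary round then wait at most $kb$ in total.

Consider the test round of $uv$, where $u\in X$. Each job that was not moved goes to the same machine as in an ordinary round. The small machine did not work in the preceding round, so it can start the early jobs of $u$ at their release time. Machine $u$ takes the late job of $u$.

If $v\in X$, machine $v$ takes the late job of $v$, and machine $v+1$ takes the early jobs of $v$. These jobs wait $2aZ$ in total. If $v\notin X$, machine $v$ takes one early job, and machine $v+1$ takes the late job and the other $a-1$ early jobs. These jobs wait $2aZ-1$ in total.

The jobs of a test round thus wait at most $2aZ+kb$. Summing over all rounds gives at most $2a\mu Z+kb(2\mu+H)=W$. □

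**Lemma 4.** *If some schedule has total waiting time at most $W$, then $G$ has a vertex cover of size at most $k$.*

*Proof.* Take such a schedule with integer start times. Since $NZ+W<p$, every job starts in the round in which it is released. The *cost* of a round is the total waiting time of its jobs.

Each round has $Nb$ jobs, and the total capacity is $Nb+a$. By Lemma 2, every large machine works in every round. Let $\theta_i(t)$ be the $i$-th smallest offset of the large machines in round $t$. By Lemma 2 again, $\theta_i(t)$ is non-decreasing in $t$.

We first locate these offsets. Round 0 releases $(N-i+1)b$ jobs at offsets $iZ$ or later. If $\theta_i(0)<iZ$, at most $(N-i)b+a$ places would be available for them, which is too few. Hence $\theta_i(t)\ge iZ$ for all $i$ and $t$.

Call round $t$ *regular* if $\theta_i(t)<(i+1)Z$ for all $i$. If an ordinary round violates this for some $i$, then at most $(i-1)b+a<ib$ of its jobs start before offset $(i+1)Z$. Since $ib$ jobs are released by offset $iZ$, the round costs at least $Z$. If one of the first $2\mu$ rounds were irregular, all final rounds would be irregular too. They would cost at least $HZ\ge(2a\mu+1)Z>W$. So in every test round, exactly one large batch starts in each interval $[iZ,(i+1)Z)$, $i=1,\ldots,N$.

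Define
$$X=\{i:\ \theta_i(2\mu-1)>iZ\}.$$
Consider the test round of $uv$ and an endpoint $w\in\{u,v\}$. Let $J_w$ be the set of the $2b+a$ jobs released at offsets $(w-1)Z$, $wZ$ and $wZ+1$. We need two bounds.

(i) *If the small machine starts no batch in $[(w-1)Z,(w+1)Z)$, then the jobs of $J_w$ wait at least $2aZ-a$ in total.* Only one batch starts in $[(w-1)Z,wZ)$, so at least $a$ jobs of $J_w$ are waiting at every moment of this interval. Only two batches start in $[(w-1)Z,(w+1)Z)$, so at least $a$ jobs of $J_w$ are also waiting at every moment of $[wZ+1,(w+1)Z)$.

(ii) *If $w\notin X$, then the jobs of $J_w$ wait at least $Z-1$ in total.* If the small machine starts no batch in $[(w-1)Z,wZ)$, then at least $a$ jobs wait throughout that interval. Otherwise it starts no later batch in this round. The $w$-th large batch starts exactly at offset $wZ$, so the late job of $w$ waits until offset $(w+1)Z$ or later.

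The intervals in (i) are disjoint for $u$ and $v$, so (i) applies to at least one endpoint. Every test round therefore costs at least $2aZ-a$. If some edge had neither endpoint in $X$, we could apply (ii) to its other endpoint. The total cost would then be at least
$$2a\mu Z-a\mu+Z-1=W+1.$$
Hence the vertices in $X$ cover all edges.

Finally, suppose that $|X|\ge k+1$. In a regular final round, no large batch starts at an offset $iZ$ with $i\in X$. The small machine takes at most $a$ of the jobs released at these offsets, so the round costs at least $b|X|-a\ge kb+1$. An irregular final round costs at least $Z\ge kb+1$. The total cost is then at least
$$2a\mu Z-a\mu+H(kb+1)=W+1,$$
a contradiction. □

The number of jobs and all numbers in the construction are polynomial in $\nu$. In particular, the threshold $np+W$ for total flow time is polynomial, so a fully polynomial time approximation scheme (FPTAS) would decide whether it can be met. This proves:

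**Theorem 2.** *For any fixed $a<b$, the problem $P\,|\,r_j,p_j=p,p\text{-batch},K_i\,|\sum C_j$ is strongly NP-hard, even if one machine has capacity $a$ and all others have capacity $b$. On these instances, total flow time has no FPTAS unless P = NP.*

Next, we consider due dates with a single small machine. We follow [13], and let the small machine take the jobs that are tardy there.

Name the vertices $1,\ldots,\nu$. Take $k$ large machines and one small machine, and put $p=\nu+1$. A *flexible job* of round $t$ has release time $tp$ and due date $tp+\nu+p$. A *$w$-job* of round $t$ has release time $tp+w$ and due date $tp+w+p$.

A *pass* has two consecutive rounds for each edge $uv$. The first contains $kb-1$ flexible jobs, one $u$-job and one $v$-job. The second contains $kb$ flexible jobs. The instance consists of $k\nu+1$ passes.

Suppose that $G$ has a vertex cover, enlarged if necessary to size exactly $k$. In every round, start the large machines at the offsets in the cover. In the first round of an edge $uv$ with $u$ in the cover, they take the $u$-job and all flexible jobs. The small machine takes the $v$-job, which is possible because it works only in alternate rounds. All due dates are met.

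Conversely, take a schedule with integer start times that meets all due dates. Every job starts in its own round, and each round has more than $(k-1)b+a$ jobs. By Lemma 2, every large machine works in every round, and its offset increases at most $\nu$ times. Hence the offsets of the large machines are constant throughout some pass. The $u$-job and the $v$-job of a round start at different times, so at least one of them is on a large machine. The offsets in that pass therefore cover all edges. This proves:

**Theorem 3.** *For any fixed $a<b$, it is strongly NP-complete to decide whether all due dates can be met, even if one machine has capacity $a$ and all others have capacity $b$.*

Finally, we allow many machines of both capacities and remove all freedom in the start times. A schedule is *no-wait* if every job starts at its release time.

We reduce from Independent Set, with vertices $1,\ldots,\nu$. Let $c$ be the least common multiple of $a$ and $b$, and put $p=\nu+2$. Take $kc/b$ large machines and $(\nu-k)c/a+1$ small machines. Their total capacity is $\nu c+a$. There are three kinds of rounds.

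- A *rest round* releases $c$ jobs at each offset $1,\ldots,\nu$.
- A *full round* releases the jobs of a rest round and $a$ more jobs at offset $0$.
- The *edge round* of $uv$ releases $a$ jobs at each of the offsets $0$ and $\nu+1$, releases $c-a$ jobs at each of the offsets $u$ and $v$, and releases $c$ jobs at every other offset in $\{1,\ldots,\nu\}$.

A pass now begins with a full round. It continues, for each edge in turn, with the edge round of that edge and a rest round. The instance consists of $(\nu+1)kc/b+1$ passes.

**Lemma 5.** *A no-wait schedule exists if and only if $G$ has an independent set of size $k$.*

*Proof.* Let $I$ be an independent set of size $k$. Give each offset in $I$ a team of $c/b$ large machines, and give each other offset in $\{1,\ldots,\nu\}$ a team of $c/a$ small machines. One small machine remains as a *spare*. In every round, each team serves its offset, and the spare serves any jobs at offset $0$.

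In the edge round of $uv$, choose an endpoint outside $I$, say $u$. Only $c-a$ jobs are released at offset $u$, so one small machine leaves that team and serves offset $\nu+1$. In the following rest round, the spare takes its place in the team. This is possible because the spare last started at offset $0$. The machine that left does not work in the rest round. It is therefore free at offset $0$ of the next round, and it becomes the new spare. No job waits.

Conversely, take a no-wait schedule. Each round has at least $\nu c$ jobs, so at most $a<b$ units of capacity are unused in it. By Lemma 2, every large machine works in every round, and its offset increases at most $\nu+1$ times. Choose a pass throughout which all these offsets are constant.

In the full round of this pass, every machine starts a full batch. No large machine starts at offset $0$, since only $a$ jobs are released there. If $x$ small and $y$ large machines start at an offset in $\{1,\ldots,\nu\}$, then $ax+by=c$. So $by$ is divisible by both $a$ and $b$, and hence $by\in\{0,c\}$. The large machines therefore occupy a set $I$ of exactly $k$ offsets, with capacity $c$ at each.

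If $I$ contained both ends of an edge, the edge round of that edge would leave at least $2a$ units of capacity unused. Thus $I$ is independent. □

This proves:

**Theorem 4.** *For any fixed $a<b$, it is strongly NP-complete to decide whether an instance with all capacities in $\{a,b\}$ has a no-wait schedule.*

A schedule is no-wait exactly when $F_{\max}=p$. Also, $F_{\max}$ is the case $d_j=r_j$ of $L_{\max}$, which is polynomial for equal capacities [4]. Together with Theorems 1–4, these facts give a complete classification by capacities.

**Corollary 1.** *Let the capacities be restricted to a fixed non-empty set $\mathcal K$, and let $\gamma\in\{\sum C_j,F_{\max},L_{\max}\}$. Then $P\,|\,r_j,p_j=p,p\text{-batch},K_i\,|\,\gamma$ is polynomially solvable if $|\mathcal K|=1$ and strongly NP-hard otherwise.*

Now let $f$ be non-decreasing and non-constant, and choose an integer $x$ with $f(x)>f(0)$. Multiply all times in the proof of Theorem 3 by $x$. In a schedule with start times in $\Lambda$, every tardy job then has tardiness at least $x$. So all jobs have cost $f(0)$ exactly when all due dates are met. For the objectives of [1], this gives:

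**Corollary 2.** *Fix $a<b$, and let one machine have capacity $a$ and all others capacity $b$. For every fixed non-constant, non-decreasing $f$, minimizing $\sum f(T_j)$ or $\max f(T_j)$ is strongly NP-hard. If $f(0)=0$, no polynomial algorithm has a finite approximation ratio unless P = NP.*

## 5. Arbitrary capacities

This section considers the two flow time objectives when the capacities are unrestricted.

First, we show that Theorem 2 cannot be strengthened to a constant inapproximability factor. Rounding capacities down is unsuitable, because a small loss of throughput can create an arbitrarily long queue. Instead, we merge machines into a bounded number of groups and keep the total capacity unchanged.

Fix $0<\varepsilon\le1/2$, put $h=\lceil4/\varepsilon\rceil$, and rescale time so that $p=h$. Let $OPT$ be the minimum total completion time in these units. We simplify the instance by the following procedure.

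**MergeMachines ($h$):**

Step 1. Round every release time up to an integer. Sort the machines so that $K_1\ge\cdots\ge K_m$. If $m\le h^2$, stop.

Step 2. Call the first $h^2$ machines the *head* and the others the *tail*. Let $\kappa=K_{h^2}$, and let $V$ be the total capacity of the tail.

Step 3. Scan the tail and collect its machines into groups, closing a group as soon as its capacity reaches $V/h^2$. Any remaining machines form a last group. Replace each group by one machine with the total capacity of the group.

There are at most $h^2$ groups, and each has capacity at most $\kappa+V/h^2$. The new instance thus has at most $2h^2$ machines. Any schedule for it can be run on the original machines, by starting the members of a group together.

**Lemma 6.** *The new instance has a schedule with total completion time at most $OPT+4n$.*

*Proof.* Take an optimal schedule for the original instance and round its start times up to integers. Since $p=h$ is an integer, the schedule stays feasible. It respects the rounded release times, and its cost grows by at most $n$. This settles the case $m\le h^2$.

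Otherwise, choose the $h$ head machines that process the fewest jobs. Together they process at most $n/h$ jobs. Give them distinct residues modulo $h$, and delay each of their batches to the first time with the residue of its machine. Batches on a machine remain at least $h$ apart. Each delay is less than $h$, so the cost grows by at most $n$. Call the resulting schedule $\Sigma$.

Let $A_1(t)$ and $A_2(t)$ be the numbers of jobs that $\Sigma$ starts by time $t$ on the head and on the tail, and let $A=A_1+A_2$. With $R$ referring to the rounded release times, we have
$$A(t)\le R(t),\qquad A_2(t+h)-A_2(t)\le V.$$
We now construct a plan for the new instance. Below, $s$ and $t$ are integers with $-1\le s\le t$.

On the head, keep the start times of $\Sigma$. In addition, let each chosen machine start a batch at every non-negative time with its residue. Let $S_1(t)$ be the head capacity started by time $t$. A chosen machine, of capacity at least $\kappa$, starts at time $t+1$. Hence
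$$S_1(t+1)-S_1(s)\ge A_1(t)-A_1(s)+\kappa. \tag{1}$$

For the groups, define
$$\Phi(t)=\Bigl(1-\frac1h\Bigr)A_2(t)+\frac{V(t+1)}{h^2}.$$
Then $\Phi(-1)=0$, and
$$\Phi(t+1)-\Phi(t)\ge V/h^2,\qquad \Phi(t+h)-\Phi(t)\le V.$$

List the $g$ groups cyclically in an infinite sequence, and let $c_\ell$ be the total capacity of its first $\ell$ terms. Let the $\ell$-th term start a batch at the first integer time $\tau$ with $\Phi(\tau)\ge c_\ell$. Since $\Phi(\tau-1)<c_\ell$, we have $\Phi(\tau-1+h)<c_\ell+V=c_{\ell+g}$. So the same group next starts at time $\tau+h$ or later, and the plan is valid.

Let $S_2(t)$ be the group capacity started by time $t$. The bound on the capacity of a group gives $\Phi(t)-\kappa-V/h^2\le S_2(t)\le\Phi(t)$. Therefore
$$S_2(t+1)-S_2(s)\ge\Phi(t)-\Phi(s)-\kappa. \tag{2}$$

To compare $\Phi$ with $A_2$, put $e(t)=\bigl(A_2(t)-A_2(t-h)\bigr)/h$. Split $(s,t]$ into intervals of length $h$ followed by one shorter interval. This shows that $A_2(t)-A_2(s)\le V(t-s)/h+h\,e(t)$, and hence
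$$\Phi(t)-\Phi(s)\ge A_2(t)-A_2(s)-e(t). \tag{3}$$

Let $S=S_1+S_2$. Combining (1), (2) and (3) with $R(s)\ge A(s)$ gives
$$R(s)+S(t+1)-S(s)\ge A(t)-e(t).$$
This also holds for $s=t+1$. By Lemma 1, greedy filling achieves $D(t+1)\ge A(t)-e(t)$. The right side equals $n$ for large $t$, so all jobs are scheduled.

Each tail job of $\Sigma$ contributes $1/h$ to exactly $h$ of the values $e(t)$, so $\sum_t e(t)\le n$. The sum of the new start times is therefore
$$\sum_{t\ge0}\bigl(n-D(t)\bigr)\le n+\sum_{t\ge0}\bigl(n-A(t)+e(t)\bigr)\le 2n+\sum_{t\ge0}\bigl(n-A(t)\bigr).$$
The last sum is the sum of the start times in $\Sigma$, and $\Sigma$ costs at most $OPT+2n$. □

We solve the new instance exactly by dynamic programming over the at most $n^2$ times in its set $\Lambda$. A state records the current time, the number of jobs already started, and the remaining busy time of each machine, which lies in $\{0,\ldots,h\}$. A transition starts batches on a subset of the free machines, fills them greedily, adds the completion times of their jobs to the cost, and moves to the next time in $\Lambda$. At the end, all $n$ jobs must have started.

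There are $O(n^3(h+1)^{2h^2})$ states, with at most $2^{2h^2}$ transitions each. By Lemma 6, the error is at most $4n=4np/h\le\varepsilon np$. Every schedule has total flow time at least $np$. This proves:

**Theorem 5.** *For $0<\varepsilon\le1/2$, the problem $P\,|\,r_j,p_j=p,p\text{-batch},K_i\,|\sum F_j$ has a $(1+\varepsilon)$-approximation algorithm that runs in $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}n^3+O(m\log m)$ time. Its mean waiting time exceeds the optimum by at most $\varepsilon p$.*

Next, we show that maximum flow time has no such scheme unless P = NP. An instance of 3-Partition consists of integers $K_1,\ldots,K_{3q}$, strictly between $B/4$ and $B/2$, with sum $qB$ and $q\ge2$. It is strongly NP-complete to decide whether they can be split into $q$ parts of sum $B$ [16].

Use these integers as capacities and put $p=2$. In round $t=1,\ldots,q-1$, release $(q-t)B$ jobs at offset $0$ and $tB$ jobs at offset $1$.

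Given a partition, let the machines of its first $t$ parts start at offset $1$ in round $t$, and let the others start at offset $0$. This schedule is no-wait.

Conversely, in a no-wait schedule every machine starts a full batch in each of these rounds. The set $E_t$ of machines with offset $1$ in round $t$ therefore has capacity $tB$. Put $E_0=\emptyset$, and let $E_q$ be the set of all machines. Lemma 2 holds for arbitrary capacities and gives $E_{t-1}\subseteq E_t$. The sets $E_t\setminus E_{t-1}$ form the required partition.

The optimal maximum flow time is thus 2 if a partition exists, and at least 3 otherwise. This proves:

**Theorem 6.** *Unless P = NP, no polynomial algorithm approximates $P\,|\,r_j,p_j=2,p\text{-batch},K_i\,|\,F_{\max}$, with arbitrary capacities, within a ratio smaller than 3/2.*

## 6. Conclusions

With unequal release times and an arbitrary number of machines, makespan is the only objective named in [1] that remains polynomially solvable, unless P = NP. One machine of smaller capacity is enough to make the others hard, without speeds or processing sets. For equal speeds and no processing set restrictions, we determined which sets of capacities make $\sum C_j$, $F_{\max}$ and $L_{\max}$ tractable. In the same setting, total flow time has an efficient approximation scheme, but no FPTAS unless P = NP.

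We do not know whether the ratio 3/2 in Theorem 6 can be attained. Our reductions with one exceptional machine need that machine to be smaller than the others, so the case of one larger machine remains open. It is also open whether Theorem 5 extends to machines with different speeds.
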